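# Size-independent local convergence of direct minimization for stable insulators: screened interactions, Coulomb chains and sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the neighbourhood of convergence of three preconditioned gradient algorithms for Hartree–Fock and Kohn–Sham LDA energies depends on the number $N$ of orbitals. We assume, uniformly in $N$, an elliptic Hessian, a spectral gap, and exponential locality of the Hamiltonian, the density matrix and the preconditioner. For a screened interaction we prove linear convergence, at an $N$-independent rate, from every starting value whose uniformly local error is below an $N$-independent threshold. For the Coulomb interaction the same holds for chains and sheets, if the starting density matrix is exponentially localized. In general Coulomb systems, errors of size $N^{-1/2+c}$ with some $c>0$ are admissible, whereas errors of order $N^{-1/3}$ can lead to a periodic orbit.

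## 1 Introduction

Ground states of molecules and solids are routinely computed from Hartree–Fock or Kohn–Sham models. The unknown is a set of $N$ orbitals in a space $V\subset H^1(\mathbb R^3)$, and $N$ grows with the number of atoms.

**Problem 1.** Minimize a functional $\mathcal J(\Phi)$, depending only on the span of $\Phi=(\varphi_1,\dots,\varphi_N)\in V^N$, subject to $\langle\varphi_i,\varphi_j\rangle=\delta_{ij}$.

Direct minimization solves this problem by preconditioned steepest descent. Schneider, Rohwedder, Neelov and Blauert [1] analysed three versions of it, one of which follows the geodesics of [2]. Their main theorem assumes that the Hessian of the Lagrangian is elliptic at a minimizer $\Psi$. With $Q$ the projector onto the orthogonal complement of $\Psi$, it gives

$$\|Q\Phi^{(n+1)}\|\le\chi\|Q\Phi^{(n)}\|,\qquad\chi<1,\tag{1.1}$$

for starting values in a ball of unspecified radius, in a norm equivalent to that of $(H^1)^N$.

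This norm adds up the errors of all orbitals. A starting value with an error $\delta$ at each atom lies at a distance of order $\delta\sqrt N$. A ball of fixed radius therefore tolerates only an error $N^{-1/2}$ per atom, which a guess built from atomic orbitals cannot be expected to achieve.

We keep the algorithms and the ellipticity assumption, and add the locality and gap conditions of Section 5.1, which describe an insulator. Errors are measured by a distance $d_\infty$ which takes maxima instead of sums. If the constants in the assumptions are independent of $N$ and of the discretization, the following holds.

- For a screened interaction, (1.1) holds on a $d_\infty$-ball of $N$-independent radius, and $d_\infty$ itself decays geometrically (Theorem 1, Corollary 1).
- For the Coulomb interaction, $d_\infty$ decays geometrically from an $N$-independent neighbourhood if the system has dimension less than three and the starting density matrix is exponentially localized. The iterates remain localized (Theorem 2).
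- For Coulomb systems of any shape, (1.1) holds on a $d_\infty$-ball of radius of order $N^{-1/2+c}$ with $c>0$ (Corollary 1). A polynomial loss is unavoidable, and localization cannot be dropped for sheets (Theorem 3).

Later work on these methods has, to our knowledge, treated a fixed system. Levitt [3] proved convergence of a gradient method to a critical point of the Hartree–Fock energy in a fixed basis. Cancès, Kemlin and Levitt [4] identified the asymptotic rate in finite dimension. Recent results cover Morse–Bott minimizers of the Gross–Pitaevskii energy [5] and degenerate limits of a splitting method for discretized Kohn–Sham energies [6]. For linear problems, estimates that do not involve the block size are known [7], and we claim no novelty in that case.

Uniformity in the system size has been obtained for other methods in positive-temperature Hartree models [8, 9], and for the Kohn–Sham equation of smoothly deformed crystals [10]. The closest work is that of Thomas [11] and of Thomas, Chen and Ortner [12]. They derive locality and $\ell^\infty$ estimates from $\ell^2$ stability in short-range self-consistent tight binding. We follow this idea, but for an iteration on subspaces of $H^1$, with exchange, the non-smooth LDA term and the Coulomb tail.

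Our other tools are the conjugation method of Combes and Thomas [13] and a Wiener lemma for matrices [14, 15, 16]. The small gain $c$ is analogous to Meyers' estimate for elliptic equations [17]. All results are local, and ellipticity remains an assumption, except in the case covered by Proposition 1.

## 2 Optimization on Grassmann manifolds

### 2.1 Basic notations

Functions are real, and spaces are complexified for contour integrals. We write $\langle x\rangle=1+|x|$ and identify operators with their kernels.

For $E:H^{-1}\to H^1$, let $\|E\|$ be the operator norm and $\|E\|_2$ the Hilbert–Schmidt norm. The latter is the $H^1\otimes H^1$ norm of the kernel, and defines a Hilbert space $\mathcal S$.

Let $\|v\|_{L^p_u}$ be the supremum of the $L^p$ norms of $v$ over unit cubes. Sobolev's inequality gives

$$\|v\|_{H^1\to H^{-1}}\lesssim\|v\|_{L^{3/2}_u},\qquad\|vu\|_{L^2}\lesssim\|v\|_{L^3_u}\|u\|_{H^1}.\tag{2.1}$$

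Fix smooth functions $\theta_q=\theta(\cdot-q)$, $q\in\mathbb Z^3$, with compact support and $\sum_q\theta_q^2=1$. The *blocks* of $E$ are $|E|_{qq'}=\|\theta_qE\theta_{q'}\|_2$.

Let $V$ be a closed subspace of $H^1$, for instance a Galerkin space. We regard $\Phi\in V^N$ as a map $\mathbb R^N\to V$. An orthonormal $\Phi$ has the projector $D_\Phi=\Phi\Phi^T$ and the density $\rho_\Phi(x)=D_\Phi(x,x)$.

### 2.2 Geometry near a subspace

Fix an orthonormal $\Psi\in V^N$, and put
$$P=D_\Psi,\qquad Q=I-P,\qquad\rho=\rho_\Psi,\qquad r=\rho^{1/2},\qquad V_\perp=QV.$$
Through $X=\delta\Phi\,\Psi^T$, the tangent space $V_\perp^N$ of the Grassmann manifold is identified with
$$\mathcal T=\{X\in\mathcal S: X=QXP,\ \operatorname{ran}X\subset V\}.$$
To any $X=QXP$ we associate the density $\rho_1(x)=2X(x,x)$. Since $XP=X$ and $PX=0$,

$$\rho_1(x)=2\int X(x,y)P(x,y)\,dy,\qquad\int X(y,x)P(y,x)\,dy=0.\tag{2.2}$$

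**Lemma 1.** *Let $D=D_\Phi$, $K=D-P$, $X=QKP$ and $k(x)=\|K(x,\cdot)\|_{L^2}$. Then*
$$K=X+X^T+K_2,\qquad K_2=QKQ+PKP=(Q-P)K^2.\tag{2.3}$$
*With $\rho_2(x)=K_2(x,x)$ we have $\rho_\Phi-\rho=\rho_1+\rho_2$ and*
$$|\rho_\Phi^{1/2}-r|\le k,\qquad|\rho_1|\le2rk,\qquad|\rho_2|\le k^2,\qquad|X(x,y)|\le k(x)r(y).\tag{2.4}$$
*If $\|K\|<1$, then $K_2=XX_*^T-X_*^TX$, where $X_*=X(I+PKP)^{-1}$.*

*Proof.* Expanding $K^2$ gives $K^2P=PK^2=-PKP$ and $K^2Q=QK^2=QKQ$. This proves (2.3), as well as $-K^2\le K_2\le K^2$ and $XX^T\le K^2$.

We have $X=XP$, $r(x)=\|P(x,\cdot)\|_{L^2}$ and $\rho_\Phi^{1/2}(x)=\|D(x,\cdot)\|_{L^2}$. So (2.4) follows from the triangle and Cauchy–Schwarz inequalities.

If $\|K\|<1$, then $G=PDP$ is invertible on $\operatorname{ran}P$. As $D$ has rank $N$, we get $QDQ=XG^{-1}X^T$. From $D^2=D$ we get $X^TX=G-G^2$, so that $PKP=-G^{-1}X^TX$. ∎

## 3 Minimization tasks in electronic structure calculations

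Let $W(x)=e^{-\kappa|x|}/|x|$ with $0\le\kappa\le1$. The interaction is *screened* if $\kappa>0$, and is the Coulomb interaction if $\kappa=0$. We write $W\circ E$ for the kernel $W(x-y)E(x,y)$.

For a bounded symmetric $H_0:H^1\to H^{-1}$ and $\beta_H,\beta_X\in[0,1]$, consider

$$\mathcal J(\Phi)=\frac12\operatorname{tr}(H_0D_\Phi)+\frac14\iint W(x-y)\big(\beta_H\rho_\Phi(x)\rho_\Phi(y)-\beta_XD_\Phi(x,y)^2\big)+\frac12\int e(\rho_\Phi).$$

Here $e\in C^1[0,\infty)\cap C^3(0,\infty)$ satisfies

$$e(0)=e'(0)=0,\qquad|e''(t)|\le Mt^{-2/3},\qquad|e'''(t)|\le Mt^{-5/3}.\tag{3.1}$$

This includes Hartree–Fock theory ($\beta_H=\beta_X=1$, $e=0$), Kohn–Sham theory with Dirac exchange ($\beta_H=1$, $\beta_X=0$, $e=-ct^{4/3}$), hybrids of the two, and linear eigenvalue problems. The gradient is $A_\Phi\Phi$, where
$$A_\Phi=H_0+\beta_HW*\rho_\Phi-\beta_XW\circ D_\Phi+e'(\rho_\Phi).$$

From now on $\Psi$ is a stationary point and $A=A_\Psi$. Stationarity means that $QA\psi_i$ annihilates $V$ for each $i$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Lambda=PAP$ on $\operatorname{ran}P$.

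For $X=QXP$, put $v_1=W*\rho_1$ and
$$Y(X)=\beta_H[v_1,P]-\beta_XW\circ(X+X^T)+e''(\rho)\rho_1P,$$
where $e''(\rho)\rho_1=0$ on $\{\rho=0\}$. Since $Qv_1P=Q[v_1,P]P$, the Hessian of the Lagrangian is the symmetric operator on $V_\perp^N$ given by
$$\mathcal L\,\delta\Phi=Q\big(AX-X\Lambda+Y(X)\big)\Psi,\qquad X=\delta\Phi\,\Psi^T.$$

## 4 Algorithms for minimization

Let $B:V\to V'$ be a symmetric elliptic preconditioner, into which the step size is absorbed. We regard $B^{-1}$ as a map $H^{-1}\to V$. For the current iterate $\Phi$, with $D=D_\Phi$, put
$$S=B^{-1}(I-D)A_\Phi D,\qquad Z=(I-D)S.$$
The algorithms of [1] define the next iterate as follows.

**Algorithm 1** (projected gradient). Orthonormalize $\Phi-S\Phi$.

**Algorithm 2** (modified projected gradient). Orthonormalize $\Phi-Z\Phi$.

**Algorithm 3** (exponential parametrization). Take $\exp(Z^T-Z)\Phi$.

In each case the new projector depends only on $D$. We write $K^{(n)}=D_{\Phi^{(n)}}-P$ and $X^{(n)}=QK^{(n)}P$.

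Put $\hat B^{-1}=QB^{-1}Q$. The form $\langle\hat B^{-1}f,f\rangle$ is equivalent to the squared norm of $f$ in $V_\perp'$, with constants depending only on the bounds for $B$ and $P$. Its inverse $\hat B$ thus defines a norm $\|\cdot\|_{\hat B}$ on $V_\perp$ equivalent to the $H^1$ norm. Summing squares over the components gives the norm on $V_\perp^N$ that is used in (1.1). For $X\in\mathcal T$ we set $\|X\|_{\hat B}=\|X\Psi\|_{\hat B}$.

The linearized iteration will turn out to be $T=I-F$, where
$$FX=\hat B^{-1}\big(A\tilde X-\tilde X\Lambda+Y(\tilde X)\big)P,\qquad\tilde X=QXP.$$
This defines $F$ on all of $\mathcal S$, with range in $\mathcal T$.

## 5 Convergence results

### 5.1 Assumptions, error measures and main results

Fix $M\ge1$, $0<\mu\le1$ and $0<\chi_0<1$. An operator $E$ between two of the spaces $H^{-1},L^2,H^1$ is called *local* if $e^fEe^{-f}$ is bounded, uniformly over all bounded Lipschitz functions $f$ with $|\nabla f|\le\mu$.

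**Assumption 1** (ellipticity). For all $\delta\Phi\in V_\perp^N$,
$$(1-\chi_0)\|\delta\Phi\|_{\hat B}^2\le\langle\mathcal L\,\delta\Phi,\delta\Phi\rangle\le(1+\chi_0)\|\delta\Phi\|_{\hat B}^2.$$

**Assumption 2** (locality). The operators $A:H^1\to H^{-1}$ and $B^{-1},P:H^{-1}\to H^1$ are local with bound $M$. Moreover,
$$M^{-1}\|u\|_{H^1}^2\le\langle Bu,u\rangle\le M\|u\|_{H^1}^2\quad(u\in V),\qquad|P(x,y)|\le Me^{-\mu|x-y|}.$$

**Assumption 3** (gap). For all $u\in V_\perp$ and all $i$,
$$(1-\chi_0)\|u\|_{\hat B}^2\le\langle(A-\lambda_i)u,u\rangle\le(1+\chi_0)\|u\|_{\hat B}^2.$$

The lower bound in Assumption 1 is the hypothesis of [1]. The upper bounds in Assumptions 1 and 3 only fix the step size. By (5.7) below, they can be enforced by multiplying $B$ by a constant independent of $N$.

For Hartree–Fock, the lower bound in Assumption 3 follows from Assumption 1 by the argument of [18]. Indeed, if $\psi$ is an eigenvector of $\Lambda$ and $X=u\psi^T$, the interaction contributes
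$$\iint W(x-y)\big[(u\psi)(x)(u\psi)(y)-u(x)^2\psi(y)^2\big]\le0.$$

In the next case, Assumption 2 follows from the gap by the method of [13]; see also [19].

**Proposition 1.** *Let $V=H^1$, $\beta_X=0$ and $A=-\frac12\Delta+U_{\rm eff}$ with $\|U_{\rm eff}\|_{L^2_u}\le M_0$. Let $P$ be the spectral projector of $A$ below a gap of width $g$. Then Assumptions 2 and 3 hold for $B=c(1-\Delta)$, with $c$ and all constants depending only on $M_0$ and $g$. If $e=0$, Assumption 1 holds in the same sense.*

*Proof.* The potential has relative bound zero with respect to $\Delta$, with constants depending only on $M_0$. Gårding's inequality and the gap give Assumption 3 for large $c$. There is also a contour of bounded length around $\lambda_1,\dots,\lambda_N$ on which the resolvent of $A$ is bounded $H^{-1}\to H^1$ and $L^2\to H^2$.

Conjugation by $e^f$ changes $A$ by $O(\mu)$ as a map $H^1\to H^{-1}$. If $|\Delta f|\le\mu$, the same is true as a map $H^2\to L^2$. For small $\mu$, a Neumann series and Cauchy's formula bound $e^fPe^{-f}$ from $H^{-1}$ to $H^1$, and in the second case from $L^2$ to $L^\infty$. The operator $B^{-1}$ is treated in the same way.

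Duality and $P=P^2$ then give a bound $L^1\to L^\infty$. Taking $f$ linear on large balls yields the pointwise decay, after decreasing $\mu$.

If $e=0$, the interaction contributes $\frac{\beta_H}2\int\rho_1\,W*\rho_1\ge0$ to the Hessian, so the gap implies ellipticity. ∎

Our basic error measure is $d_\infty(\Phi,\Psi)=\min_{\mathbf U\in O(N)}\|\Phi\mathbf U-\Psi\|_\infty$, where
$$\|\Phi\|_\infty=\sup_{|c|=1}\Big\|\sum_ic_i\varphi_i\Big\|_{H^1}+\sup_q\Big(\sum_i\|\theta_q\varphi_i\|_{H^1}^2\Big)^{1/2}.$$
Errors of size $\delta$ in $N$ disjoint unit cells give $d_\infty=O(\delta)$.

For $a>0$ and $z\in\mathbb R^3$, we also put
$$w_z(x)=\langle x-z\rangle^{-a}e^{-a\kappa|x-z|},\qquad\|E\|_w=\|wE\|_2+\|Ew\|_2,$$
$$s(E)=\sup_z\|E\|_{w_z},\qquad|||E|||=\|E\|+s(E).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\chi_0<\chi<1$. There are $a,\delta,C>0$, depending only on $M,\mu,\chi_0,\chi$, with the following property. If $|||K^{(0)}|||\le\delta$, each of the three algorithms is well defined, and for all $n\ge0$ and $z\in\mathbb R^3$,*
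$$\|Q\Phi^{(n+1)}\|_{\hat B}\le\chi\|Q\Phi^{(n)}\|_{\hat B},\tag{5.1}$$
$$|||K^{(n)}|||\le C\chi^n|||K^{(0)}|||,\qquad\|K^{(n)}\|_{w_z}\le C\chi^n\|K^{(0)}\|_{w_z}.\tag{5.2}$$

**Corollary 1.** *Under the same assumptions, each of the following conditions implies $|||K^{(0)}|||\le\delta$:*

- *(a) $\|Q\Phi^{(0)}\|_{\hat B}\le\delta'$;*
- *(b) $d_\infty(\Phi^{(0)},\Psi)\le\delta'N^{-1/2+a/3}$;*
- *(c) $\kappa>0$ and $d_\infty(\Phi^{(0)},\Psi)\le\delta_\kappa$.*

*In case (c), $d_\infty(\Phi^{(n)},\Psi)\le C_\kappa\chi^nd_\infty(\Phi^{(0)},\Psi)$. Here $\delta'>0$ depends only on $M,\mu,\chi_0,\chi$, and $\delta_\kappa,C_\kappa>0$ depend in addition on $\kappa$.*

Case (a) is the statement of [1], now with a radius independent of $N$. Case (c) admits starting values at a distance of order $\sqrt N$ in that norm.

For chains and sheets we use a geometric condition, and the gap is not needed.

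**Assumption 4** (dimension less than three). There are $0\le d<3$ and $\mathcal N\subset\mathbb Z^3$ such that $\rho(x)\le Me^{-\mu\operatorname{dist}(x,\mathcal N)}$, and every ball of radius $R\ge1$ contains at most $MR^d$ points of $\mathcal N$.

Localized errors are measured by
$$[E]_t=\sup_{q,q'}m_t(q-q')|E|_{qq'},\qquad m_t(h)=(1+t|h|)^4e^{t|h|}.$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, let $0\le\kappa\le1$, and let $\chi_0<\chi<1$. There is $\nu_0>0$, depending only on $M,\mu,\chi_0,\chi,d$, such that for each $\nu\in(0,\nu_0]$ there are $\delta,C>0$, depending in addition only on $\nu$, with the following property. If $[K^{(0)}]_\nu\le\delta$, each of the three algorithms is well defined, and*
$$d_\infty(\Phi^{(n)},\Psi)+[K^{(n)}]_{\nu/2}\le C\chi^n[K^{(0)}]_\nu\qquad(n\ge0).$$
*The hypothesis holds in particular if $|D_{\Phi^{(0)}}|_{qq'}\le Me^{-3\nu|q-q'|}$ for all $q,q'$ and $d_\infty(\Phi^{(0)},\Psi)\le\delta^2/C$.*

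The restrictions for $\kappa=0$ cannot all be removed.

**Theorem 3.** *Fix one of the algorithms, $d\in\{2,3\}$ and $0<\alpha\le1$. There are constants $M,\mu,\chi_0,C$ and, for infinitely many $N$, Galerkin problems with $\kappa=\beta_X=0$, $\beta_H=1$ and $e=0$ such that:*

- *Assumptions 1–3 hold, and Assumption 4 holds if $d=2$;*
- *$\Psi$ spans the unique minimizer, and the spectrum of $\hat B^{-1}\mathcal L$ lies in $(0,\alpha]$;*
- *some starting value with $d_\infty(\Phi^{(0)},\Psi)\le CN^{-(d-1)/(2d)}$ generates an orbit of period two.*

The proofs of Theorems 1 and 2 have two parts. First, ellipticity makes $T$ a contraction in a Hilbert–Schmidt norm, and locality transfers this decay to norms that do not grow with $N$. Second, in these norms one step of the algorithm differs from $T$ by a term of order $4/3$. Below, $\lesssim$ hides constants with the dependence stated in the theorem being proved.

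### 5.2 Weighted estimates for the interaction

Let $a_0=\mu/20$ and $0<a\le a_0$. A weight $w=e^f$ is *admissible* if $f$ is bounded and Lipschitz and, for some $z$,
$$|\nabla f(x)|\le a_0\big(\kappa+\langle x-z\rangle^{-1}\big).$$
Then $w^{-1}$ is admissible too. Put $\|u\|_\kappa^2=\|\nabla u\|_{L^2}^2+\kappa^2\|u\|_{L^2}^2$. Integration along a segment and Hardy's inequality give

$$\frac{w(x)}{w(y)}\le\min\big\{e^{\mu|x-y|/10},\ \langle x-y\rangle^{2a_0}e^{a_0\kappa|x-y|}\big\},\qquad\|u\nabla f\|_{L^2}\le\tfrac12\|u\|_\kappa.\tag{5.3}$$

Estimates for admissible weights extend to $w_z$: apply them to $\max(w_z,\eta)$ and let $\eta\to0$. Each of the symbols $\omega,\omega'$ will stand for either $w(x)$ or $w(y)$.

Assumption 2 gives $r\lesssim1$. Together with $|P(x,y)|\le r(x)r(y)$, this yields
$$|P(x,y)|\lesssim r(x)^{2/3}e^{-\mu|x-y|/3}.\tag{5.4}$$
If $|E(x,y)|\le g(x)e^{-\mu|x-y|/3}$, then (5.3) and the Schur test over unit cubes give
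$$\|\omega E\|_{L^2}\lesssim\|wg\|_{L^2},\qquad\|E\|_{L^2\to L^2}\lesssim\|g\|_{L^2_u}.\tag{5.5}$$
In the situation of Lemma 1, we have
$$\|wk\|_{H^1}\le\|wK\|_2,\qquad\|k\|_{L^6_u}\lesssim\sup_q\|\theta_qK\|_2\lesssim s(K),\tag{5.6}$$
and we put $v_2=W*\rho_2$ and $v_{xc}=e'(\rho_\Phi)-e'(\rho)$.

**Lemma 2.** *Let Assumption 2 hold, let $w$ be admissible, and let $X=QXP\in\mathcal S$. Statements involving $K$ refer to the situation of Lemma 1.*

*(a) For $E\in\mathcal S$ and $R\ge1$,*
$$\|\omega\,W\circ E\|_{L^2}\lesssim\|\omega'E\|_2,\qquad\|W\circ E\|_{L^2\to L^2}\le R^{-1}\|E\|+C_Rs(E).$$

*(b) The Hartree potentials satisfy*
$$\|\omega[v_1,P]\|_{L^2}\lesssim\|\omega'X\|_2,\qquad\|v_1\|_{L^6_u}\lesssim s(X),$$
$$\|\omega[v_2,P]\|_{L^2}\lesssim s(K)\|K\|_w,\qquad\|v_2\|_{L^6_u}\lesssim s(K)^2.$$

*(c) With $g(x)=\int|X(x,y)|e^{-\mu|x-y|/3}dy$,*
$$|e''(\rho)\rho_1|\,r^{2/3}\lesssim g,\qquad|v_{xc}|\lesssim k^{2/3},\qquad|v_{xc}-e''(\rho)\rho_1|\,r^{2/3}\lesssim k^{4/3}.$$

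*Proof.* (a) By (5.3), $W(x-y)\omega/\omega'\lesssim1+|x-y|^{-1}$. Hardy's inequality in $y$ gives the first bound.

For the second, split $W=We^{-|x|/R}+W_R$. The Fourier transform of $W_R$ is nonnegative, and $W_R(0)=1/R$. Thus $W_R\circ E$ is an integral of the operators $e^{i\xi\cdot x}Ee^{-i\xi\cdot x}$ against a positive measure of mass $1/R$. By Hardy's inequality, the remaining part has $L^2$ norm $\lesssim e^{-|q-q'|/R}s(E)$ on the product of the unit cubes at $q$ and $q'$. The Schur test applies to it.

(b) The kernel of $[v,P]$ is $(v(x)-v(y))P(x,y)$. Write the difference as an integral of $\nabla v$ along the segment. The decay of $P$ and (5.3) then give
$$\|\omega[v,P]\|_{L^2}\lesssim\|w\nabla v\|_{L^2}.\tag{$*$}$$

Suppose that $\varrho\in L^{6/5}$ satisfies $|\int\varrho wu|\le c\|u\|_\kappa$ for all $u\in L^6$ with $\|u\|_\kappa<\infty$. Let $v=W*\varrho$, and test $(-\Delta+\kappa^2)v=4\pi\varrho$ with $w^2v$. This gives
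$$\|wv\|_\kappa^2-\|wv\nabla f\|_{L^2}^2\le4\pi c\|wv\|_\kappa.$$
By (5.3) and Sobolev's inequality, $\|w\nabla v\|_{L^2}+\|wv\|_{L^6}\lesssim c$. In view of $(*)$, and taking $w=w_z$ for the $L^6_u$ bounds, it remains to estimate $c$ for $\rho_1$ and $\rho_2$.

By (2.2), $\int\rho_1wu=2\iint X(x,y)[wu,P](x,y)$. Applying $(*)$ with the weight $w^{-1}$ gives $c\lesssim\|\omega'X\|_{L^2}$.

For $\rho_2$, we have $|\int\rho_2wu|\le\|wk\|_{L^2}\|ku\|_{L^2}$. The Schur test for the kernel $k(x)W(x-y)k(y)$, with test function $k$, gives
$$\|ku\|_{L^2}^2\lesssim\|W*k^2\|_{L^\infty}\|u\|_\kappa^2.$$
Since $W(x-z)\le(1+|x-z|^{-1})w_z(x)^2$, Hardy's inequality and (5.6) give $\|W*k^2\|_{L^\infty}\lesssim s(K)^2$. Hence $c\lesssim s(K)\|K\|_w$.

(c) The first bound follows from (2.2), (5.4) and $|e''(\rho)|\le Mr^{-4/3}$. By (3.1) and (2.4),
$$|v_{xc}|\lesssim|\rho_\Phi^{1/3}-\rho^{1/3}|\le k^{2/3}.$$
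Where $k\ge r/4$, the last expression in (c) is $\lesssim k^{2/3}r^{2/3}+r^{1/3}k\lesssim k^{4/3}$. Where $k<r/4$, the densities $\rho_\Phi$ and $\rho$ are comparable. There, Taylor's formula and (2.4) bound it by
$$C\big(r^{-10/3}(rk)^2+r^{-4/3}k^2\big)r^{2/3}\lesssim k^{4/3}.\qquad∎$$

We have $\|wg\|_{L^2}\lesssim\|\omega'X\|_2$. So Lemma 2, (5.4) and (5.5) yield

$$\|\omega Y(X)\|_{L^2}\lesssim\|\omega'X\|_2,\qquad\|Y(X)\|_{H^1\to H^{-1}}\lesssim R^{-1}\|X\|+C_Rs(X).\tag{5.7}$$

All other factors in $F$ are local. Therefore
$$\|\omega FX\|_2\lesssim\|\omega X\|_2\qquad(X\in\mathcal S).\tag{5.8}$$

### 5.3 Ellipticity in weighted norms

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $\chi_0<\chi_1<\chi_2<1$. Constants may depend on $\chi_1$ and $\chi_2$.*

*(a) For $|\zeta|=\chi_1$ we have $\|(\zeta-T)^{-1}\|_{\mathcal S\to\mathcal S}\lesssim1$, and*
$$T^nX=\frac1{2\pi i}\oint_{|\zeta|=\chi_1}\zeta^n(\zeta-T)^{-1}X\,d\zeta\qquad(X\in\mathcal T).\tag{5.9}$$

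*(b) There is $a>0$ such that $\|T^nX\|_{w_z}\lesssim\chi_1^n\|X\|_{w_z}$ for all $X\in\mathcal T$ and all $z$.*

*(c) If Assumption 3 also holds, then $|||T^nX|||\lesssim\chi_2^n|||X|||$ for $X\in\mathcal T$.*

*Proof.* (a) On $\mathcal T$, the norms $\|\cdot\|_2$ and $\|\cdot\|_{\hat B}$ are equivalent. For the latter, $T$ is self-adjoint with norm at most $\chi_0$, by Assumption 1. This gives (5.9).

For $E\in\mathcal S$, the unique solution of $(\zeta-T)X=E$ is
$$X=(\zeta-1)^{-1}\big(E-(\zeta-T)|_{\mathcal T}^{-1}FE\big).$$
By (5.8) with $w=1$, it satisfies $\|X\|_2\lesssim\|E\|_2$.

(b) Let $e^f$ be admissible, and put $F_tX=e^{tf}F(e^{-tf}X)$ for complex $|t|\le1$. This family of operators on $\mathcal S$ is holomorphic in $t$. It is uniformly bounded by (5.8), because $e^{i(\operatorname{Im}t)f}$ is uniformly bounded on $H^1$. The Schwarz lemma gives $\|F_t-F\|\lesssim|t|$.

By (a) and a Neumann series, there is $t_0\in(0,1]$, independent of $f$, such that $\zeta-1+F_{t_0}$ has a uniformly bounded inverse for $|\zeta|=\chi_1$. The same argument applies to multiplication by $e^{tf}$ from the right. Now (5.9) proves the claim with $a=t_0a_0$.

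(c) Let $T_0X=X-\hat B^{-1}(AX-X\Lambda)$ on $\mathcal T$, and let $t(\lambda)=I-\hat B^{-1}(A-\lambda)$ on $V_\perp$. By Assumption 3 and convexity, $\|t(\lambda)\|_{\hat B}\le\chi_0$ for $\lambda\in[\lambda_1,\lambda_N]$.

This interval has bounded length. Hence $\|t(\lambda)\|_{\hat B}\le\chi_1$ on a contour of bounded length that surrounds the interval at a fixed small distance. Applying both sides to the eigenvectors of $\Lambda$ verifies
$$T_0^nX=\frac1{2\pi i}\oint t(\lambda)^nX(\lambda-\Lambda)^{-1}d\lambda,$$
where the resolvent is taken on $\operatorname{ran}P$. Thus $\|T_0^nX\|\lesssim\chi_1^n\|X\|$, and $|X|_0=\sup_n\chi_1^{-n}\|T_0^nX\|$ is equivalent to $\|X\|$.

Since $TX-T_0X=-\hat B^{-1}Y(X)P$, (5.7) gives
$$|TX|_0\le(\chi_1+C/R)|X|_0+C_R's(X).$$
Fix $R$ with $\chi_1+C/R\le\chi_2$. Iterating, and using (b), we obtain
$$|T^nX|_0\le\chi_2^n|X|_0+C\sum_{j<n}\chi_2^{n-1-j}\chi_1^j\,s(X)\lesssim\chi_2^n|||X|||.\qquad∎$$

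### 5.4 Residuals and projection on the manifold

Consider one step from $D=P+K$, with $\varepsilon=|||K|||$ small. For $\tau\ge1$, we write $E=O_\tau$ if the following two bounds hold:

- the operator norm of $E$ is $\lesssim\varepsilon^\tau$;
- for every admissible $w$, the Hilbert–Schmidt norms of $wE$ and $Ew$ are $\lesssim\varepsilon^{\tau-1}\|K\|_w$.

These norms are taken from $H^{-1}$ to $H^1$, except for the interaction terms $Y$, for which they are taken from $H^1$ to $H^{-1}$. Since Hilbert–Schmidt operators form an ideal, we have the following rules.

**(R)** We have $K=O_1$ and $O_\tau O_{\tau'}=O_{\tau+\tau'}$. Transposition and multiplication by local operators preserve the order. If $E=O_1$ and $|c_j|\le1$, then $\sum_{j\ge2}c_jE^j=O_2$.

In particular, $X=O_1$ and $K_2=O_2$. With $v=v_1+v_2$, define
$$Y_D=\beta_H[v,D]-\beta_XW\circ K+v_{xc}D.$$
Then $(I-D)(A_\Phi-A)D=(I-D)Y_DD$, and

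$$Y_D-Y(X)=\beta_H[v_2,P]+\beta_H[v,K]-\beta_XW\circ K_2+\big(v_{xc}-e''(\rho)\rho_1\big)P+v_{xc}K.\tag{5.10}$$

**Lemma 4.** *We have*
$$Y(X)=O_1,\qquad Y_D-Y(X)=O_{4/3}.\tag{5.11}$$

*Proof.* The first claim follows from (5.7). The first and third terms in (5.10) are $O_2$, by Lemma 2(b) and (a).

By (2.1), (5.6) and Lemma 2, the functions $v$ and $v_{xc}$ act from $H^1$ to $H^{-1}$ with norms $\lesssim\varepsilon$ and $\lesssim\varepsilon^{2/3}$. They commute with the weights. Hence the second term is $O_2$ and the fifth is $O_{5/3}$.

The fourth term has a kernel bounded by $Ck(x)^{4/3}e^{-\mu|x-y|/3}$. By (2.1) and (5.6),
$$\|wk^{4/3}\|_{L^2}\lesssim\|k^{1/3}\|_{L^3_u}\|wk\|_{H^1}\lesssim\varepsilon^{1/3}\|K\|_w,\qquad\|k^{4/3}\|_{L^2_u}\lesssim\varepsilon^{4/3}.$$
So this term is $O_{4/3}$ by (5.5). ∎

The next lemma uses only (R) and (5.11). We will apply it a second time with another meaning of $O_\tau$.

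**Lemma 5.** *For small $\varepsilon$, the step of each algorithm is well defined. The new error $K'$ and $X'=QK'P$ satisfy*
$$K'=O_1,\qquad X'=TX+O_{4/3}.$$

*Proof.* Stationarity gives $B^{-1}QAP=0$ and $KQAP=0$. Insert (2.3) into
$$(I-D)AD=QAP+QAK-KAP-KAK,$$
and use $X^T=PX^TQ$. The result is
$$B^{-1}(I-D)AD=B^{-1}Q(AX-X\Lambda)+O_2.$$
By (5.11), it follows that
$$S=B^{-1}Q\big(AX-X\Lambda+Y(X)\big)P+O_{4/3},\qquad Z=QS-KS=FX+O_{4/3}.$$
In particular, $S$ and $Z$ are $O_1$.

For Algorithms 1 and 2, let $U=S$ and $U=Z$, respectively. Then $U=UD$ and $(I-D)U=Z$. Put $E=U^TU-DU-U^TD$, so that $E=DED=O_1$. The new projector is
$$D'=(D-U)(I+E)^{-1}(D-U)^T=D-U-U^T-E+O_2=D-Z-Z^T+O_2.$$

For Algorithm 3, we have $DZ=0$ and $ZD=Z$. Expanding $D'=e^{Z^T-Z}De^{Z-Z^T}$ gives the same formula.

Finally, $QZP=FX+O_{4/3}$. Since $Q(FX)^T=0$, we also have $QZ^TP=O_{4/3}$. ∎

### 5.5 Proof of convergence

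*Proof of Theorem 1.* Choose $\chi_1<\chi_2$ so as to divide $[\chi_0,\chi]$ into three equal parts, and take $a$ from Lemma 3. By that lemma,
$$|X|_*=\sup_n\chi_2^{-n}|||T^nX|||,\qquad|X|_z=\sup_n\chi_2^{-n}\|T^nX\|_{w_z}$$
are norms on $\mathcal T$ equivalent to $|||X|||$ and $\|X\|_{w_z}$. In each of them, $T$ has norm at most $\chi_2$.

If $\varepsilon=|||K|||$ is small, then $K_2=O_2$ shows that $|||K|||\simeq|||X|||$ and $\|K\|_w\simeq\|X\|_w$. The same holds for $K'$, since $|||K'|||\lesssim\varepsilon$. Lemma 5 therefore gives
$$|X'|_*\le(\chi_2+C\varepsilon^{1/3})|X|_*,\qquad|X'|_z\le(\chi_2+C\varepsilon^{1/3})|X|_z.$$

Fix a threshold $\varepsilon_*$ below which these statements hold and the factor is at most $\chi$. As long as the preceding iterates lie below the threshold, (5.2) holds with a constant $C$ independent of $n$. If $C\delta\le\varepsilon_*$, induction shows that all iterates lie below it.

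For (5.1), note that $QD=X+QKQ$. The two terms vanish on orthogonal complementary subspaces of $L^2$, and $QKQ=O_2$. Taking $w=1$, we obtain
$$\|X\|_{\hat B}\le\|Q\Phi\|_{\hat B}\le(1+C\varepsilon)\|X\|_{\hat B}.$$
Assumption 1 and Lemma 5, again with $w=1$, give $\|X'\|_{\hat B}\le(\chi_0+C\varepsilon^{1/3})\|X\|_{\hat B}$. This proves (5.1), after decreasing $\varepsilon_*$. ∎

*Proof of Corollary 1.* We first show that $\|\Psi\|_\infty\lesssim1$. The first term in this norm is at most $M$. For the second, write $\theta_qP=(\theta_qPe^{-f})(e^fP)$ with $e^f=\max(e^{-\mu|x-q|},\eta)$. The first factor is bounded $L^2\to H^1$. The second has squared Hilbert–Schmidt norm $\int e^{2f}\rho\lesssim1$ on $L^2$, if $\eta$ is small.

Next we claim that
$$d_\infty(\Phi,\Psi)\simeq\|K\|+\sup_q\|\theta_qK\|_2\tag{5.12}$$
whenever one of the two sides is small. One inequality follows from
$$K=(\Phi-\Psi)\Phi^T+\Psi(\Phi-\Psi)^T.\tag{5.13}$$
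For the other, put $G=(I+\Psi^TK\Psi)^{-1/2}$. Then $D\Psi G$ is an orthonormal basis of $\operatorname{ran}D$, and $D\Psi G-\Psi=K\Psi G+\Psi(G-I)$.

We now use
$$\|K\|_{w_z}^2\lesssim\sum_qw_z(q)^2\|\theta_qK\|_2^2.$$
If $\kappa>0$, then $\sum_qw_z(q)^2\le C_\kappa$. So $|||K|||$ and $d_\infty$ are equivalent when small, which proves (c).

For any $\kappa$, the rank of $K$ is at most $2N$, so $\sum_q\|\theta_qK\|_2^2\lesssim N\|K\|^2$. Splitting the sum at $|q-z|=N^{1/3}$ gives $|||K|||\lesssim N^{1/2-a/3}d_\infty$. This proves (b).

For (a), let $E=Q\Phi$ and choose the basis $\Phi$ so that $\Psi^T\Phi=(I-E^TE)^{1/2}$. Then $\|\Phi-\Psi\|_{(H^1)^N}\lesssim\|E\|_{\hat B}$. By (5.13), $|||K|||\lesssim\|K\|_2\lesssim\|E\|_{\hat B}$. ∎

### 5.6 Chains and sheets

In this subsection Assumptions 1, 2 and 4 hold, and $\nu\le\mu/30$. Blocks of interaction terms are measured in $L^2(\mathbb R^6)$.

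Choosing $f=\mu\min(|x-p|,|q-p|)$ shows that a local operator $E$ satisfies $\|\theta_qE\theta_p\|\lesssim e^{-\mu|q-p|}$ in the corresponding operator norm.

Put $\sigma_q=e^{-\mu\operatorname{dist}(q,\mathcal N)/3}$ and $\vartheta=(3-d)/2$. For $x\in\operatorname{supp}\theta_q$, Assumption 4 and (5.4) give
$$r(x)\lesssim\sigma_q,\qquad|P(x,y)|\lesssim\sigma_qe^{-\mu|x-y|/3}.$$
Since $\sigma_p\le\sum_he^{-\mu|h|/3}1_{\mathcal N}(p+h)$, the sum of $\sigma_p$ over a ball of radius $R\ge1$ is $\lesssim R^d$. Hence

$$\sup_q\sum_p\sigma_p\langle q-p\rangle^{-3+\vartheta}\lesssim1.\tag{5.14}$$

This is where $d<3$ is used: it makes the dipole field summable.

**Lemma 6.** *Let $E\in L^1(\mathbb R^6)$, $\varrho_E(x)=\int(E(x,y)-E(y,x))\,dy$ and $v=W*\varrho_E$. For $x\in\operatorname{supp}\theta_q$ and $y\in\operatorname{supp}\theta_{q'}$,*
$$|v(x)-v(y)|\lesssim\langle q-q'\rangle^3\sum_{p,p'}\langle q-p\rangle^{-3}\langle p-p'\rangle^3\|\theta_pE\theta_{p'}\|_{L^2}.$$

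*Proof.* It suffices to treat one piece $E_{pp'}=\theta_p^2E\theta_{p'}^2$. Its contribution to $v(x)-v(y)$ is
$$\iint E_{pp'}(\xi,\xi')\big[W(x-\xi)-W(x-\xi')-W(y-\xi)+W(y-\xi')\big]d\xi\,d\xi'.$$
Suppose that $|q-p|\ge C(\langle q-q'\rangle+\langle p-p'\rangle)$ with $C$ large. Since $|\nabla^2W(x)|\lesssim|x|^{-3}$, the bracket is $\lesssim\langle q-q'\rangle\langle p-p'\rangle\langle q-p\rangle^{-3}$.

Otherwise $\langle q-p\rangle\lesssim\langle q-q'\rangle\langle p-p'\rangle$. In this case it is enough that the integral is $\lesssim\|E_{pp'}\|_{L^2}$, which follows from $W\in L^2_u$. ∎

By (2.2), $\rho_1=\varrho_E$ for $E(x,y)=2X(x,y)P(x,y)$. This kernel satisfies
$$\|\theta_pE\theta_{p'}\|_{L^2}\lesssim\sigma_pe^{-\mu|p-p'|/3}|X|_{pp'}.\tag{5.15}$$

**Lemma 7.** *There is $\nu_0>0$ such that $[T^nX]_t\lesssim\chi^n[X]_t$ for all $X\in\mathcal T$ and $0<t\le\nu_0$.*

*Proof.* *Step 1: the matrix of $F$.* For $i=(q,q')\in\mathbb Z^6$, put $h_i=q-q'$ and $i^T=(q',q)$. The function $\operatorname{dist}(i,j)=\min(|i-j|,|i-j^T|)$ is a pseudometric. Its balls of radius $R\ge1$ have $O(R^6)$ points.

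Consider the nonnegative matrices $(t_{ij})$ for which
$$t_{ij}\,(1+\operatorname{dist}(i,j))^\vartheta\exp\big(\tfrac\mu6\big||h_i|-|h_j|\big|\big)\tag{5.16}$$
has row and column sums $\lesssim1$. This class is closed under sums and products. We claim that $|FX|_i\le\sum_jt_{ij}|X|_j$ for a matrix in the class. It suffices to check each operation in $F$.

- Transposition, and multiplication by local operators from either side, have such bounds.
- The exchange term has blocks $\lesssim|X|_i+|X|_{i^T}$, by Hardy's inequality.
- For the term $e''(\rho)\rho_1P$ and $j=(p,p')$, Lemma 2(c) gives $t_{ij}\lesssim e^{-\mu(|h_i|+|h_j|)/3}$, with $t_{ij}=0$ unless $|q-p|\lesssim1$.
- For the Hartree term, Lemma 6 and (5.15) give
$$t_{ij}\lesssim\sigma_q\sigma_p\langle q-p\rangle^{-3}\langle h_i\rangle^3\langle h_j\rangle^3e^{-\mu(|h_i|+|h_j|)/3}.$$
This matrix belongs to the class by (5.14).

Let $\iota X=(\theta_qX\theta_{q'})_i$ and $\iota'(X_i)_i=\sum_i\theta_qX_i\theta_{q'}$. These are bounded maps between $\mathcal S$ and $\ell^2(\mathbb Z^6;\mathcal S)$, and $\iota'\iota=I$. For $|\zeta|=\chi$, put
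$$\mathbf S=\zeta-1+\iota F\iota'.$$
The norms of its entries form a matrix in the above class. By Lemma 3(a) with $\chi_1=\chi$, it has on $\ell^2$ the uniformly bounded inverse
$$(\zeta-1)^{-1}(I-\iota\iota')+\iota(\zeta-T)^{-1}\iota'.$$

*Step 2: inversion on $\ell^\infty$.* This is the argument of [14]; compare [15, 16]. For a matrix $\mathbf E$ with operator entries, let $\|\mathbf E\|_{(\vartheta)}$ be the supremum of the row and column sums of $(1+\operatorname{dist}(i,j))^\vartheta\|\mathbf E_{ij}\|$. Define $\|\mathbf E\|_{(0)}$ in the same way without the weight. These norms are submultiplicative, and for $R\ge1$,
$$\|\mathbf E^2\|_{(\vartheta)}\lesssim\|\mathbf E\|_{(\vartheta)}\|\mathbf E\|_{(0)},\qquad\|\mathbf E\|_{(0)}\lesssim R^6\|\mathbf E\|_{\ell^2}+R^{-\vartheta}\|\mathbf E\|_{(\vartheta)}.$$
Optimizing $R$ gives
$$\|\mathbf E^2\|_{(\vartheta)}\lesssim\|\mathbf E\|_{(\vartheta)}^{2-\vartheta'}\|\mathbf E\|_{\ell^2}^{\vartheta'},\qquad\vartheta'=\frac\vartheta{6+\vartheta}.$$

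Take $\mathbf E=I-c\,\mathbf S^*\mathbf S$, where the constants $c>0$ and $b<1$ are such that $\|\mathbf E\|_{\ell^2}\le b$. The numbers $b_l=b^{-2^l}\|\mathbf E^{2^l}\|_{(\vartheta)}$ satisfy $b_{l+1}\le Cb_l^{2-\vartheta'}$. Hence $\log b_l\le C(2-\vartheta')^l$, and $\|\mathbf E^{2^l}\|_{(\vartheta)}\le\frac12$ for some $l\lesssim1$.

It follows that $\mathbf S^{-1}=c\sum_j\mathbf E^j\mathbf S^*$ is uniformly bounded in $\|\cdot\|_{(\vartheta)}$. In particular, it is a uniformly bounded inverse of $\mathbf S$ on $\ell^\infty$.

*Step 3: the weight.* The function $\log m_t$ is $5t$-Lipschitz in $|h|$. By (5.16), conjugation with $m_t(h_i)$ changes $\mathbf S$ by $O(t)$ as an operator on $\ell^\infty$. For $t\le\nu_0$, a Neumann series shows that $\mathbf S^{-1}$ is uniformly bounded on $\ell^\infty$ with the weight $m_t$. Since $(\zeta-T)^{-1}=\iota'\mathbf S^{-1}\iota$, formula (5.9) proves the lemma. ∎

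The Hartree potential need not be bounded here. Its commutator with $K$ therefore costs a small amount of exponential decay.

**Lemma 8.** *Let $\nu/2\le t'<t\le\nu$, and let $\varepsilon=(t-t')^{-3}[K]_t$ be small. Then the step of each algorithm is well defined, and*
$$[K']_{t'}\lesssim\varepsilon,\qquad[X'-TX]_{t'}\lesssim\varepsilon^{4/3}.$$

*Proof.* Let $E=O_\tau$ now mean that the blocks of $E$ are $\lesssim\varepsilon^\tau/m_{t'}(q-q')$. The rules (R) hold because $m_{t'}^{-1}*m_{t'}^{-1}\lesssim m_{t'}^{-1}$. By Lemma 5, it suffices to verify (5.11).

We first bound the Hartree potentials. By Lemma 1, $\rho_2=\varrho_E$ for $E(x,y)=-X(y,x)X_*(y,x)$. We have $[X_*]_t\lesssim[K]_t$ by a Neumann series, and $\|k\|_{L^6_u}\lesssim[K]_t$ by (5.6). Use $|X(y,x)|\le k(y)r(x)$ and the embedding $H^1\otimes H^1\subset L^4(\mathbb R^6)$. They give
$$\|\theta_pE\theta_{p'}\|_{L^2}\lesssim[K]_t^2\,\sigma_p\,e^{-t|p-p'|}.$$
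This estimate, (5.15), Lemma 6 and (5.14) yield
$$|v_j(x)-v_j(y)|\lesssim[K]_t^j\langle x-y\rangle^3\qquad(j=1,2).$$
Thus $[v_j,P]=O_j$. Since $\langle h\rangle^3m_{t'}(h)\lesssim(t-t')^{-3}m_t(h)$, we also get $[v,K]=O_2$.

The map $E\mapsto W\circ E$ preserves the order, by Hardy's inequality. Lemma 2(c) and (5.4) give
$$e''(\rho)\rho_1P=O_1,\qquad\big(v_{xc}-e''(\rho)\rho_1\big)P=O_{4/3}.$$
Finally, $\|v_{xc}\|_{L^3_u}\lesssim\varepsilon^{2/3}$, so $v_{xc}K=O_{5/3}$ by (2.1). In view of (5.10), this proves (5.11). ∎

*Proof of Theorem 2.* As in iterations of KAM type, we distribute the loss of decay over the steps. Put
$$t_n=\frac\nu2+\frac\nu{2(n+1)},\qquad\varepsilon_n=[K^{(n)}]_{t_n}.$$
Then $(t_n-t_{n+1})^{-3}\lesssim(n+1)^6$.

Suppose that $\varepsilon_j\le C_1\chi^j\varepsilon_0$ for $j\le n$. If $C_1\delta$ is small, Lemma 8 applies to all these steps, uniformly in $n$. It gives
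$$X^{(j+1)}=TX^{(j)}+E_j,\qquad E_j\in\mathcal T,\qquad[E_j]_{t_{j+1}}\lesssim(j+1)^8\varepsilon_j^{4/3}.$$
It also shows that $\varepsilon_{n+1}$ is small, so (2.3) gives $\varepsilon_{n+1}\lesssim[X^{(n+1)}]_{t_{n+1}}$. By Lemma 7 with $t=t_{n+1}$,
$$\varepsilon_{n+1}\le C\chi^{n+1}\varepsilon_0+C\sum_{j\le n}\chi^{n-j}(j+1)^8\varepsilon_j^{4/3}\le C_2\chi^{n+1}\big(\varepsilon_0+(C_1\varepsilon_0)^{4/3}\big).$$
Here $C_2\ge1$ is independent of $C_1$ and $n$. Taking $C_1=2C_2$, and then $\delta$ small, closes the induction. The bound for $d_\infty$ follows from (5.12) and the Schur test.

For the last assertion, write $P=PPP$. Use locality for the outer factors and the pointwise bound for the middle one. This gives $|P|_{qq'}\lesssim e^{-\mu|q-q'|/2}$. So $|K^{(0)}|_{qq'}$ is bounded by a multiple of $e^{-3\nu|q-q'|}$, and by (5.12) also by a multiple of $d_\infty$. The geometric mean of these bounds gives $[K^{(0)}]_\nu\lesssim d_\infty(\Phi^{(0)},\Psi)^{1/2}$. ∎

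## 6 Further comments and conclusions

**Complexity.** In the situations of Corollary 1(c) and Theorem 2, an accuracy $\eta$ in $d_\infty$ is reached after $O(\log(1/\eta))$ steps, independently of $N$. Theorem 2 also shows that the exact iterates have uniformly localized density matrices, as linear scaling methods require. We do not analyse truncation, and we claim no operation count.

**Discretization.** The space $V$ enters only through the constants in the assumptions. Locality of $B^{-1}$ is a real restriction, and we do not assert it for plane waves with a sharp cutoff.

**Bulk Coulomb systems.** Here our result is partial. For arbitrary starting errors, Corollary 1(b) and Theorem 3 place the largest guaranteed $d_\infty$-radius between the orders $N^{-1/2+a/3}$ and $N^{-1/3}$. We do not know the correct exponent. For localized starting errors, the sum in (5.14) diverges when $d=3$, even with $\vartheta=0$, and we leave open whether an $N$-independent neighbourhood exists.

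## 7 An example

We prove Theorem 3. The instability comes from moving a small charge from each site of one cluster to a distant second cluster.

Let $N=\ell^d$ with $\ell$ large. Let $x_1,\dots,x_N$ be the points of $\{1,\dots,\ell\}^d\subset\mathbb Z^3$, and put $y_j=x_j+(10\ell,0,0)$. Fix a smooth radial function $b$ supported in $|x|<1/4$, with $\|b\|_{L^2}=1$. Define
$$\psi_j=b(\cdot-x_j),\qquad u_j=b(\cdot-y_j),\qquad V=\operatorname{span}\{\psi_j,u_j:1\le j\le N\}.$$

Let $\Omega$ be the union of the balls of radius $1/4$ around the $x_j$. Choose $H_0=-\frac12\Delta-1_\Omega-W*\rho$, so that $A=-\frac12\Delta-1_\Omega$. Then
$$\mathcal J(\Phi)-\mathcal J(\Psi)=\tfrac12\|Q\Phi\|_{(L^2)^N}^2+\tfrac14\int(\rho_\Phi-\rho)\,W*(\rho_\Phi-\rho).$$
So $\Psi$ spans the unique minimizer. The supports of all basis functions are disjoint, so $\rho_1=0$ for every tangent vector. Hence $\mathcal L$ and $A-\lambda_i$ both induce the $L^2$ inner product.

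We take
$$B^{-1}=\sum_j\alpha_j(\psi_j\psi_j^T+u_ju_j^T),$$
with numbers $\alpha_j\in[c\alpha,\alpha]$ to be chosen below, where $0<c<1$ is independent of $N$. The spectrum of $\hat B^{-1}\mathcal L$ then consists of the $\alpha_j$. Assumptions 1–3 hold with constants independent of $N$. If $d=2$, so does Assumption 4, with $\mathcal N=\{x_j\}$.

Let $\Phi(t)$ have the components $\cos t\,\psi_j+\sin t\,u_j$. The operator $A_{\Phi(t)}$ is diagonal in the given basis of $V$. Its entries at $u_j$ and $\psi_j$ differ by $1+c_j\sin^2t$. By Newton's theorem,
$$c_j=2\int b^2\,(W*b^2)+2\sum_{i\ne j}\frac1{|x_i-x_j|}-\sum_i\Big(\frac1{|x_i-y_j|}+\frac1{|y_i-x_j|}\Big).$$
We have $|x_i-x_j|\le\sqrt3\,\ell$ and $|x_i-y_j|\ge9\ell$. Since $d\ge2$, we also have $\sum_{i\ne j}|x_i-x_j|^{-1}\lesssim\ell^{d-1}$. Therefore
$$\frac N{2\ell}\le c_j\le c_*\frac N\ell$$
with $c_*$ independent of $N$.

One step of the algorithm rotates each orbital within $\operatorname{span}\{\psi_j,u_j\}$. Put
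$$r_j=\alpha_j(1+c_j\sin^2t)\sin t\cos t.$$
The new angle is $t-\arctan r_j$ for Algorithms 1 and 2, and $t-r_j$ for Algorithm 3.

Choose $t\in(0,\pi/2)$ with $\sin^2t=6\ell/(\alpha N)$, and set
$$\alpha_j=\frac p{1+c_j\sin^2t}.$$
Here $p=\tan(2t)/(\sin t\cos t)$ for Algorithms 1 and 2, and $p=2t/(\sin t\cos t)$ for Algorithm 3. For large $\ell$ we have $2\le p\le3$. Hence
$$\frac{2\alpha}{1+6c_*}\le\alpha_j\le\alpha,$$
as required.

With this choice, every new angle equals $-t$. Since $r_j$ is odd in $t$, the iteration alternates between the distinct subspaces spanned by $\Phi(t)$ and $\Phi(-t)$. Finally,
$$d_\infty(\Phi(t),\Psi)\lesssim t\lesssim(\ell/N)^{1/2}=N^{-(d-1)/(2d)}.\qquad∎$$
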